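# Optimal rates in semiparametric bigraphical models with few replicates or strongly dependent columns

Claude

*Autonomous unpublished manuscript*

## Summary

The nonparanormal bigraphical model describes $n$ replicates of a $p\times q$ matrix that becomes matrix-normal after an unknown monotone transformation of each entry. Suppose that the row precision matrix has $s_1$ nonzero off-diagonal entries. Under the eigenvalue conditions of Ning & Liu (2013), we reduce their bound on its squared Frobenius error by a factor of order at least $q$, to the minimax rate $s_1\log(ep^2/s_1)/(nq)$. Two replicates suffice. We then construct a rank-based substitute for whitening. It keeps this rate however large the leading eigenvalues of the column correlation matrix are, provided that $n$ is at least of order $\log(pq)$ and the column graph is sparse enough. The analysis rests on a concentration inequality for the signs of a Gaussian vector given a random subset of them. If neither end of the column spectrum is bounded, no estimator keeps the rate.

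*Some key words*: Bigraphical model; Concentration inequality; Gaussian copula; Kendall's tau; Minimax rate; Strong dependence.

## 1. Introduction

The matrix-normal distribution (Dawid, 1981) represents the dependence in a $p\times q$ data matrix by two graphs, one for the rows and one for the columns. Yin & Li (2012) and Leng & Tang (2012) studied penalized likelihood estimators of the two precision matrices. Zhou (2014) treated the columns as dependent replicates of the row variables. For an inverse row correlation matrix with $s_1$ nonzero off-diagonal entries, she obtained squared Frobenius error of order $s_1\log\max(p,q)/(nq)$. Lyu et al. (2020) obtained the order $(p+s_1)\log p/(nq)$ for an alternating estimator of the inverse covariance. These rates assume that the eigenvalues of both factors are bounded away from zero and infinity. Franks et al. (2026) and He & Cheng (2026) need no eigenvalue conditions for the Gaussian maximum likelihood estimator, but they do not exploit sparsity.

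Ning & Liu (2013) allowed each entry of the matrix its own unknown monotone transformation, building on the rank-based approach of Liu et al. (2012). Their bound on the squared error is at least of order $s_1\log(pq)/n$, so it does not improve as columns are added. Later rank-based work, including Niu & Zhao (2019) and Niu et al. (2020), concerns the latent correlation matrix. There are two obstacles to reaching the Gaussian rate. With few replicates the $pq$ transformations cannot be estimated accurately. Moreover, strongly dependent columns cannot be decorrelated, since linear combinations of the latent variables are not observed.

In this paper we address both obstacles. We first show that averaging Kendall's tau over columns gives the minimax rate for every $n\geqslant2$ when the column correlation matrix has bounded spectral norm. Our main contribution is a second estimator, whose error bound does not involve that norm. It requires instead that the smallest eigenvalue be bounded away from zero. Thus, when the column correlation matrix is known or sufficiently well estimated, either half of the usual eigenvalue condition on it is enough. A lower bound shows that the two halves cannot both be removed.

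The first result combines existing tools: the pooling of Zhou (2014), the averaging of rank correlations as in Perreault et al. (2019), and an inequality of Chen et al. (2015). The second needs an inequality that is, to our knowledge, new. The bounds for Gaussian signs of Barber & Kolar (2018) and Zou & Vershynin (2026) depend on the condition number. We show that the largest eigenvalue can be replaced by the average eigenvalue after a random fraction of the signs has been revealed. The idea that revealing random coordinates weakens dependence comes from Montanari (2008) and Raghavendra & Tan (2012).

## 2. Background

### 2·1. Notation

The spectral, Frobenius and elementwise maximum norms are $\|\cdot\|_{\rm s}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\max}$, and $\preceq$ is the positive-semidefinite order. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. For positive-definite $\Sigma$ and $\Sigma'$, let

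$$K(\Sigma,\Sigma')=\mathrm{tr}\{(\Sigma-\Sigma')(\Sigma'^{-1}-\Sigma^{-1})\}=\sum_i(\mu_i-1)^2/\mu_i, \tag{1}$$

where the $\mu_i$ are the eigenvalues of $\Sigma'^{-1}\Sigma$. We fix a constant $M>1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $M$ and may change between occurrences.

### 2·2. The nonparanormal bigraphical model

Let $X_1,\ldots,X_n$ be independent $p\times q$ matrices, where $p,q\geqslant2$. There are unknown strictly increasing functions $f=(f_{jk})$, applied entrywise, such that

$$\mathrm{vec}\{f(X_a)\}\sim N_{pq}(0,V_0\otimes U_0).$$

Here $U_0$ and $V_0$ are positive-definite correlation matrices. Their inverses $A_0$ and $B_0$ have at most $s_1$ and $s_2$ nonzero off-diagonal entries, where $2\leqslant s_1\leqslant p(p-1)$ and $2\leqslant s_2\leqslant q(q-1)$. Put

$$\ell_1=\log(ep^2/s_1),\qquad \ell_2=\log(eq^2/s_2).$$

Let $\kappa_1\in[1,p]$ and $\kappa_2\in[1,q]$ be upper bounds for $\|U_0\|_{\rm s}$ and $\|V_0\|_{\rm s}$. The choices $\kappa_1=p$ and $\kappa_2=q$ are always valid.

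Theorem 3 of Ning & Liu (2013) states that their nonconvex criterion has a local minimizer whose squared Frobenius error for $A_0$ is

$$O_{\rm p}\left\{\frac{(s_1s_2+ps_2+qs_1)\log(pq)}{nq}\right\}. \tag{2}$$

It assumes that the eigenvalues of $A_0$ and $B_0$ are bounded above and below, and that this rate and its counterpart for $B_0$ tend to zero.

### 2·3. Sign matrices

For $a\neq b$ let $S^{ab}=\mathrm{sign}(X_a-X_b)$, taken entrywise. By monotonicity, $\mathrm{vec}(S^{ab})$ is distributed as the sign of a $N_{pq}(0,V_0\otimes U_0)$ vector. Sign matrices from disjoint pairs are independent. These are the only properties of the data used in our upper bounds. We also recall that the signs of two centred jointly normal variables with correlation $r$ have expected product $g(r)=(2/\pi)\arcsin r$.

## 3. Estimation

### 3·1. The pooled estimator

Define

$$\hat\tau=\frac{2}{n(n-1)q}\sum_{a<b}S^{ab}(S^{ab})^{\rm T},\qquad \hat U_{ij}=\sin(\pi\hat\tau_{ij}/2), \tag{3}$$

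and define $\hat V$ in the same way from the transposed data. The average over columns must precede the sine, since otherwise a bias remains when $n$ is fixed.

Let $\mathcal C_d$ be the set of positive-definite $d\times d$ matrices $\Theta$ such that $\|\Theta\|_{\rm s}\leqslant M$ and $(\Theta^{-1})_{kk}\leqslant1$ for all $k$. This set is convex and compact. For a symmetric $d\times d$ matrix $R$, possibly indefinite, put

$$\mathcal G(R,\lambda)=\mathop{\arg\min}_{\Theta\in\mathcal C_d}\Big\{\mathrm{tr}(R\Theta)-\log|\Theta|+\lambda\sum_{i\neq j}|\Theta_{ij}|\Big\}. \tag{4}$$

The minimizer is unique. A spectral constraint was used similarly by Loh & Wainwright (2015). The pooled estimators are $\hat A=\mathcal G(\hat U,\lambda)$ and $\hat B=\mathcal G(\hat V,\gamma)$.

### 3·2. The conditionally centred estimator

If the columns share strong factors, then $\hat\tau_{ij}$ fluctuates with those factors however large $q$ is. We remove this fluctuation by subtracting a prediction based on a small random subset of the signs. The subset is large enough to locate the factors, but it seldom contains both entries of a column, and so it says little about the correlation between the rows.

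Let $W$ be a working value of $V_0$. For $|r|<1$, let $\Lambda_r$ be the $2\times2$ correlation matrix with off-diagonal entry $r$, and put $\Sigma_r=W\otimes\Lambda_r$. Under the law $P_r$, let $Z$ be a $2\times q$ matrix with $\mathrm{vec}(Z)\sim N_{2q}(0,\Sigma_r)$, and let $S=\mathrm{sign}(Z)$. Independently of $Z$, let $J$ contain each of the $2q$ cells independently with probability $\epsilon$. Define

$$F(S)=\sum_{k=1}^qS_{1k}S_{2k},\qquad T_r(J,S)=F(S)-E_r\{F(S)\mid J,S_J\}. \tag{5}$$

The procedure uses an integer $L$ and a number $\delta_0$. Both depend only on $M$ and are fixed in Lemma A1.

*Step* 1. Compute $\hat U$ and $\hat B$ from the first $n_1=\lceil n/2\rceil$ replicates. Set $W=\hat B^{-1}$, with eigenvalues $w_1,\ldots,w_q$.

*Step* 2. Let $\epsilon$ be the largest member of $\{2^{-1},\ldots,2^{-L}\}$ such that

$$\sum_{k=1}^q\min(1,\epsilon w_k)^2\leqslant4\epsilon q/L. \tag{6}$$

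*Step* 3. Form $m=\lfloor n/4\rfloor$ sign matrices from disjoint pairs of the remaining replicates. Draw independent copies $J^1,\ldots,J^m$ of $J$.

*Step* 4. For $i<j$, let $S^a$ consist of rows $i$ and $j$ of the $a$th sign matrix. Consider the points $r\in\hat U_{ij}+(nq)^{-1/2}\mathbb Z$ with $|r-\hat U_{ij}|\leqslant\delta_0/2$ and $|r|<1$. Let $\tilde U_{ij}=\tilde U_{ji}$ be the largest of them for which $\sum_aT_r(J^a,S^a)\geqslant0$, or $\hat U_{ij}$ if there is none. Set $\tilde U_{ii}=1$.

*Step* 5. Return $\tilde A=\mathcal G(\tilde U,\lambda)$.

Step 2 is always possible, because $\sum_{j\geqslant1}2^j\min(1,2^{-j}w)^2\leqslant4w$ for $w>0$ and $\mathrm{tr}(W)\leqslant q$. The expectation in (5) is with respect to a truncated normal law and can be approximated by simulation. We analyse its exact value.

## 4. Theoretical properties

We begin with concentration results. The proofs are in the Appendix.

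**Proposition 1.** *For $n\geqslant2$, $i\neq j$ and $x>0$,*

$$\mathrm{pr}\{|\hat U_{ij}-(U_0)_{ij}|>x\}\leqslant2\exp\{-nqx^2/(15\kappa_2)\}.$$

The next inequality allows us to remove $\kappa_2$. It does not require a Kronecker structure.

**Theorem 1.** *Let $S=\mathrm{sign}(Z)$, where $Z\sim N_d(0,\Sigma)$ and $\Sigma$ is positive definite. Independently of $Z$, let $J$ contain each index independently with probability $\epsilon\in(0,1]$. Suppose that $|F(s)-F(s')|\leqslant\|s-s'\|_1$ on $\{-1,1\}^d$. There is an absolute constant $C_0$ such that, for all real $\theta$,*

$$\log E\exp\big(\theta[F(S)-E\{F(S)\mid J,S_J\}]\big)\leqslant\frac{C_0\,\theta^2\,\mathrm{tr}(\Sigma)}{\epsilon\,\lambda_{\min}(\Sigma)}.$$

We retain only the upper halves of the eigenvalue conditions of Ning & Liu (2013).

*Condition* 1. The row precision matrix satisfies $\lambda_{\max}(A_0)\leqslant M$.

*Condition* 2. The column precision matrix satisfies $\lambda_{\max}(B_0)\leqslant M$.

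**Theorem 2.** *Assume Conditions 1 and 2, and let $n\geqslant C$. Condition on the first $n_1$ replicates. Suppose that $\|\hat U-U_0\|_{\max}\leqslant\delta_0/4$, and that $W$ is any matrix with $W^{-1}\in\mathcal C_q$ and $K=K(V_0,W)\leqslant c$. Then, for $i\neq j$ and $t>0$,*

$$\mathrm{pr}\left\{|\tilde U_{ij}-(U_0)_{ij}|>C\Big(\frac Kq\Big)^{1/2}+C\Big(\frac t{nq}\Big)^{1/2}\right\}\leqslant2e^{-t}+Cq^{1/2}e^{-cn}.$$

Our main theorem gives the rates of convergence for $A_0$. Those for $B_0$ follow by transposition.

**Theorem 3.** (i) *Assume Condition 1. For every $n\geqslant2$, the pooled estimator with $\lambda=4\{\kappa_2\ell_1/(nq)\}^{1/2}$ satisfies*

$$E\|\hat A-A_0\|_{\rm F}^2\leqslant160M^4\,\frac{\kappa_2s_1\ell_1}{nq}. \tag{7}$$

(ii) *Assume Conditions 1 and 2. Let $\alpha\in(0,1)$ and $\omega=\kappa_1s_2\ell_2/p$. There are constants $C_1,C_2,C_3$, depending only on $M$ and $\alpha$, with the following property. If*

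$$n\geqslant C_1\{\log(pq)+\omega\},\qquad\gamma=4\Big(\frac{\kappa_1\ell_2}{n_1p}\Big)^{1/2},\qquad\lambda=C_2\Big(\frac{\ell_1+\omega}{nq}\Big)^{1/2},$$

*then, whatever the value of $\|V_0\|_{\rm s}$, with probability at least $1-\alpha$,*

$$\|\tilde A-A_0\|_{\rm F}^2\leqslant C_3\,\frac{s_1(\ell_1+\omega)}{nq}. \tag{8}$$

*If $V_0$ is known and $W=V_0$ is used, the same statement holds with $\omega=0$.*

*Remark* 1. Under the conditions of Ning & Liu (2013), $\kappa_2$ is bounded, and (7) is smaller than (2) by a factor of order at least $q$. It needs no sparsity of $B_0$ and no growth of $n$, and it concerns the unique solution of a convex program. Since $\omega\leqslant s_2\ell_2$, their sample size conditions imply the one in part (ii), and (8) is never of larger order than (2), even when $\kappa_1=p$ and $\kappa_2=q$.

*Remark* 2. A sparse $B_0$ satisfying Condition 2 can have very strong dependence. Let $\mathcal L$ be the graph Laplacian of the three-dimensional discrete torus with $q\geqslant27$ sites and equal side lengths. Put $B_0=c_q(\mathcal L+q^{-1}I_q)$, where $c_q$ is the common diagonal entry of $(\mathcal L+q^{-1}I_q)^{-1}$. The reciprocals of the nonzero eigenvalues of $\mathcal L$ sum to $O(q)$, so $c_q$ is bounded. Hence $\lambda_{\max}(B_0)\leqslant13c_q$ and $s_2=6q$, while $\|V_0\|_{\rm s}=q/c_q$. If $p\geqslant q$, $s_1=O(p)$ and $\kappa_1=O(1)$, then (8) is of order $s_1\log p/(nq)$, whereas (7) is of order $s_1\log p/n$.

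Pooling does lose accuracy in this example. When $(U_0)_{ij}=0$, the linear term of the Hoeffding decomposition gives

$$\mathrm{var}(\hat\tau_{ij})\geqslant\frac4{nq^2}\sum_{k,l}g\{(V_0)_{kl}/2\}^2\geqslant\frac{4\|V_0\|_{\rm F}^2}{\pi^2nq^2},$$

which is of order $1/n$.

Let $\Omega_0=B_0\otimes A_0$. Corollary 2 of Ning & Liu (2013) gives the squared rate $(s_1s_2+ps_2+qs_1)\log(pq)/n$ for this matrix.

**Corollary 1.** *Assume Conditions 1 and 2 and $\kappa_1\leqslant M$, and tune as in Theorem 3. If $\kappa_2\leqslant M$ and $n\geqslant2$, then*

$$E\|\hat B\otimes\hat A-\Omega_0\|_{\rm F}^2\leqslant C(s_1\ell_1+s_2\ell_2)/n.$$

*If instead $s_1\leqslant Mp$ and $n$ is as in Theorem 3(ii), then $\|\hat B\otimes\tilde A-\Omega_0\|_{\rm F}^2$ obeys this bound with probability at least $1-2\alpha$, for any $\kappa_2$, with $C$ depending also on $\alpha$.*

For the lower bounds, let $\mathcal A$ be the set of $p\times p$ inverse correlation matrices with at most $s_1$ nonzero off-diagonal entries and eigenvalues in $[1/M,M]$. Put

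$$\psi(\kappa)=\min\{p,\ s_1,\ \kappa s_1\ell_1/(nq)\}.$$

**Theorem 4.** *The following hold for all estimators $\check A$, including those that use the true $V_0$ and are not based on ranks.*

(i) *For every $V_0$, and with all $f_{jk}$ equal to the identity,*

$$\sup_{A_0\in\mathcal A}\mathrm{pr}\{\|\check A-A_0\|_{\rm F}^2\geqslant c\,\psi(1)\}\geqslant1/4.$$

(ii) *For every $\kappa\in[1,q]$ there is a $V_0$, not depending on $\check A$, with tridiagonal inverse and $\|V_0\|_{\rm s}\leqslant\kappa$, such that*

$$\sup_{A_0\in\mathcal A}\ \sup_f\ \mathrm{pr}\{\|\check A-A_0\|_{\rm F}^2\geqslant c\,\psi(\kappa)\}\geqslant1/4.$$

*Remark* 3. The matrix $A_0-I_p$ has at most $\min(p,s_1)$ nonzero rows, so the estimator $I_p$ has squared error at most $M^2\min(p,s_1)$. Together with (7) and Theorem 4, this shows that the minimax risk over $A_0\in\mathcal A$, $\|V_0\|_{\rm s}\leqslant\kappa$ and all $f$ is of order $\psi(\kappa)$. This holds for all $n\geqslant2$, $p$, $q$, $s_1$ and $\kappa$. When $\omega=O(\ell_1)$, the better of $\tilde A$ and $I_p$ attains the smaller order $\psi(1)$, which by Theorem 4(i) cannot be improved for any $V_0$.

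*Remark* 4. With known margins and known $V_0$, one can apply (7) to the matrices $X_aV_0^{-1/2}$ and obtain the order $\psi(1)$ for every $V_0$. Theorem 4(ii) shows that unknown margins can cost a factor of order $q$. Theorem 3(ii) shows that this cost disappears under Condition 2 once $n\geqslant C_1\log(pq)$.

*Remark* 5. We do not know whether the term $\omega$ in (8), or the requirement on $n$, is sharp. In particular, the optimal rate remains open when both $\kappa_1$ and $\kappa_2$ are large and neither factor is known. The constants in part (ii) contain the factor $2^L$, and the proof takes $L$ to be a large multiple of $M^{10}$. Part (ii) therefore establishes a rate, and we make no claim about performance in moderate dimensions.

## 5. Extensions

### 5·1. Graph recovery

The entrywise bounds can be inserted into the method of Cai et al. (2011). Suppose that each column $a_j$ of $A_0$ has $\|a_j\|_1\leqslant M_1$, and that $\|R-U_0\|_{\max}\leqslant x$. Let $\bar a_j$ minimize $\|a\|_1$ subject to $\|Ra-e_j\|_\infty\leqslant M_1x$, where $e_j$ is the $j$th coordinate vector. Since $a_j$ is feasible, $\|\bar a_j\|_1\leqslant M_1$. Thus $\|U_0(\bar a_j-a_j)\|_\infty\leqslant2M_1x$ and $\|\bar a_j-a_j\|_\infty\leqslant2M_1^2x$.

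Thresholding at $2M_1^2x$ therefore recovers the row graph if all nonzero entries exceed $4M_1^2x$ in magnitude. For $R=\hat U$ we may take $x^2=45\kappa_2\log p/(nq)$, with probability at least $1-1/p$. For $R=\tilde U$, in the setting of Theorem 3(ii), we may take $x^2$ of order $(\log p+\omega)/(nq)$, with probability at least $1-\alpha-1/p$.

### 5·2. Heavy tails and arrays

Suppose that $f(X_a)=\zeta_aZ_a$, where the $Z_a$ are matrix-normal as before and the $\zeta_a$ are positive, independent, and independent of the $Z_a$. This includes the multivariate $t$ distribution with a Kronecker scale matrix. Given the multipliers, $\zeta_aZ_a-\zeta_bZ_b$ has the law of a positive multiple of $Z_1$. The properties in §2·3 are unchanged, and so is Theorem 3. For arrays with more than two modes, part (i) applies to each mode, with $V_0$ equal to the Kronecker product of the other correlation matrices.

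## Appendix

### Changes of measure

Let $P=N(0,\Sigma)$ and $P'=N(0,\Sigma')$. Suppose that the eigenvalues $\mu_i$ of $\Sigma'^{-1}\Sigma$ lie in $[1/2,3/2]$, and put $D=\sum_i(\mu_i-1)^2$. Jensen's inequality and direct integration give

$$\mathrm{KL}(P,P')\leqslant\log E_{P'}\{({\rm d}P/{\rm d}P')^2\}=-\tfrac12\sum_i\log\{1-(\mu_i-1)^2\}\leqslant D. \tag{A1}$$

Write $\|T\|_P=\inf\{\sigma>0:E_P\exp(T^2/\sigma^2)\leqslant2\}$. For $\sigma=\|T\|_{P'}$, the Cauchy–Schwarz inequality gives $E_P\exp\{T^2/(2\sigma^2)\}\leqslant(2e^D)^{1/2}$. Jensen's inequality then yields the first bound below, and the Cauchy–Schwarz inequality yields the second:

$$\|T\|_P\leqslant\{2(1+D)\}^{1/2}\|T\|_{P'},\qquad|E_PT-E_{P'}T|\leqslant(e^D-1)^{1/2}\|T\|_{P'}. \tag{A2}$$

These bounds persist if $T$ also depends on an independent variable that has the same law under $P$ and $P'$.

Finally, any laws $P$ and $Q$ satisfy $\theta E_QT\leqslant\mathrm{KL}(Q,P)+\log E_Pe^{\theta T}$. Hence, if $\log E_Pe^{\theta T}\leqslant v\theta^2$ for all $\theta$, then

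$$|E_QT|\leqslant2\{v\,\mathrm{KL}(Q,P)\}^{1/2}. \tag{A3}$$

### Proof of Proposition 1

We use Theorem 1 of Chen et al. (2015). It states that if centred jointly normal vectors $Y_1,\ldots,Y_q$ have joint covariance at most $\kappa\,\mathrm{diag}\{\mathrm{cov}(Y_1),\ldots,\mathrm{cov}(Y_q)\}$ in the order $\preceq$, then

$$E\prod_kh_k(Y_k)\leqslant\prod_k[E\{h_k(Y_k)^\kappa\}]^{1/\kappa}$$

for nonnegative measurable $h_k$.

Let $\rho=(U_0)_{ij}$. Since $V_0\otimes\Lambda_\rho\preceq\kappa_2I_q\otimes\Lambda_\rho$, this inequality and Hoeffding's lemma give

$$E\exp\Big[\theta\sum_k\{S^{ab}_{ik}S^{ab}_{jk}-g(\rho)\}\Big]\leqslant\exp(q\kappa_2\theta^2/2).$$

The statistic $\hat\tau_{ij}$ is an average, over permutations of the replicates, of means over $\lfloor n/2\rfloor\geqslant n/3$ disjoint pairs. By Jensen's inequality, $\hat\tau_{ij}-g(\rho)$ is sub-Gaussian with variance parameter $3\kappa_2/(nq)$. The sine transformation is $(\pi/2)$-Lipschitz and $3\pi^2/2<15$, which gives the result.

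### Proof of Theorem 1

We split the covariance as in Barber & Kolar (2018). Put $\sigma^2=\lambda_{\min}(\Sigma)/2$ and write $Z=\sigma(G+\xi)$, where $\xi\sim N_d(0,I_d)$ and $G\sim N_d(0,\Gamma)$ are independent and $\Gamma=\Sigma/\sigma^2-I_d$. Given $G$, the signs are independent and $\mathrm{pr}(S_k=1\mid G)=\Phi(G_k)$.

Let $h(G)=E(F\mid G)$ and $\mathcal O=(J,S_J)$. Then $F-E(F\mid\mathcal O)=Y_1+Y_2+Y_3$, where

$$Y_1=F-h(G),\qquad Y_2=-E(Y_1\mid\mathcal O),\qquad Y_3=h(G)-E\{h(G)\mid\mathcal O\}.$$

The bounded differences inequality gives $\log Ee^{\theta Y_1}\leqslant d\theta^2/2$, and Jensen's inequality gives the same bound for $Y_2$. Since $d+\mathrm{tr}(\Gamma)=2\,\mathrm{tr}(\Sigma)/\lambda_{\min}(\Sigma)$, Hölder's inequality reduces the theorem to

$$\log Ee^{\theta Y_3}\leqslant C\theta^2\{d+\mathrm{tr}(\Gamma)\}/\epsilon. \tag{A4}$$

All constants in this proof are absolute. As $|Y_3|\leqslant2d$, (A4) holds for $|\theta|>\epsilon$. Assume from now on that $|\theta|\leqslant\epsilon$.

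*Convexity of the conditional law.* Given $\mathcal O$, the law $\mu$ of $G$ has density proportional to $e^{-\mathcal V}$, where

$$\mathcal V(x)=\tfrac12x^{\rm T}\Gamma^{-1}x+\sum_{k\in J}\varphi(S_kx_k),\qquad\varphi=-\log\Phi.$$

We have $\varphi''(t)=\{\phi(t)/\Phi(t)\}\{t+\phi(t)/\Phi(t)\}$. This is at least $\phi(0)\phi(t)$ for $t\geqslant0$. On $t\leqslant0$ it is positive and continuous, with limit $1$ at $-\infty$. Thus $\varphi''\geqslant2c_0\phi$ for some $c_0>0$. Integrating twice and using $\phi\leqslant1$, we obtain, for all real $x$ and $y$,

$$\varphi(y)-\varphi(x)-\varphi'(x)(y-x)\geqslant2c_0\int_x^y\{\Phi(t)-\Phi(x)\}\,{\rm d}t\geqslant c_0\{\Phi(y)-\Phi(x)\}^2.$$

For vectors $x$ and $y$, let $\mathcal B(x,y)=\mathcal V(y)-\mathcal V(x)-\nabla\mathcal V(x)^{\rm T}(y-x)$. Put $u=y-x$ and $a_k(t)=|\Phi(x_k+t)-\Phi(x_k)|$. The functions $a_k$ are 1-Lipschitz with values in $[0,1]$. The preceding bound, the symmetry of $\Phi$ and a coordinatewise coupling of the signs give

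$$\mathcal B(x,y)\geqslant\tfrac12u^{\rm T}\Gamma^{-1}u+c_0\sum_{k\in J}a_k(u_k)^2,\qquad|h(y)-h(x)|\leqslant2\sum_{k=1}^da_k(u_k).$$

Let $\chi_k$ be the indicator of $k\in J$. Because $2|\theta|a/\epsilon-c_0a^2\leqslant\theta^2/(c_0\epsilon^2)$, we have

$$\theta h(y)-\mathcal B(x,y)\leqslant\theta h(x)+\Xi(x,\chi), \tag{A5}$$

where

$$\Xi(x,\chi)=\sup_u\Big\{2|\theta|\sum_k\Big(1-\frac{\chi_k}\epsilon\Big)a_k(u_k)-\frac12u^{\rm T}\Gamma^{-1}u\Big\}+\frac{\theta^2}{c_0\epsilon^2}\sum_k\chi_k.$$

*Transport.* We use the inequality of Bobkov & Ledoux (2000), in the form of Cordero-Erausquin (2017, Proposition 1.1). For a probability law $\mu\propto e^{-\mathcal V}$ with $\mathcal V$ smooth and convex, and any probability law $\nu$,

$$\inf E\,\mathcal B(X,Y)\leqslant\mathrm{KL}(\nu,\mu),$$

where the infimum is over couplings of $X\sim\mu$ and $Y\sim\nu$. Taking ${\rm d}\nu\propto e^{\theta h}{\rm d}\mu$ and using (A5), we find

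$$\log\int e^{\theta h}{\rm d}\mu=\theta\int h\,{\rm d}\nu-\mathrm{KL}(\nu,\mu)\leqslant\int\{\theta h(x)+\Xi(x,\chi)\}\,{\rm d}\mu(x).$$

Therefore

$$Ee^{\theta Y_3}\leqslant E\exp[E\{\Xi(G,\chi)\mid\mathcal O\}]\leqslant Ee^{\Xi(G,\chi)}. \tag{A6}$$

Since $\chi$ is independent of $G$, it suffices to bound $Ee^{\Xi(x,\chi)}$ uniformly in $x$.

*Averaging over the subset.* Let $\chi'$ be an independent copy of $\chi$, and put $b_k=2|\theta|(\chi_k'-\chi_k)/\epsilon$. The $b_k$ are independent and symmetric, with $Eb_k^2\leqslant8\theta^2/\epsilon$. By Jensen's inequality, the mean of the supremum in $\Xi$ is at most

$$E\sup_u\Big\{\sum_kb_ka_k(u_k)-\tfrac12u^{\rm T}\Gamma^{-1}u\Big\}.$$

For any function $H$, any real $b$ and any 1-Lipschitz $a$,

$$\sup_u\{H(u)+ba(u_k)\}+\sup_u\{H(u)-ba(u_k)\}\leqslant\sup_u\{H(u)+bu_k\}+\sup_u\{H(u)-bu_k\},$$

since the right side equals $\sup_{u,u'}\{H(u)+H(u')+|b||u_k-u_k'|\}$. This is the contraction argument of Ledoux & Talagrand (1991). Applying it one coordinate at a time replaces each $a_k(u_k)$ by $u_k$, after which the supremum equals $b^{\rm T}\Gamma b/2$. Hence

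$$E\,\Xi(x,\chi)\leqslant4\theta^2\mathrm{tr}(\Gamma)/\epsilon+\theta^2d/(c_0\epsilon).$$

Changing one $\chi_k$ changes $\Xi$ by at most $\beta=(2+1/c_0)|\theta|/\epsilon$, and $\beta\leqslant C$. The increments of the Doob martingale of $\Xi$ thus have the form $(\chi_k-\epsilon)\beta_k$, with $\beta_k$ predictable and $|\beta_k|\leqslant\beta$. It follows that

$$\log Ee^{\Xi-E\Xi}\leqslant d\epsilon(e^\beta-1-\beta)\leqslant Cd\theta^2/\epsilon.$$

The last two displays and (A6) prove (A4).

### Proof of Theorem 2

The following lemma shows that conditional centring leaves a fixed fraction of the signal.

**Lemma A1.** *There are $\delta_0\in(0,1/(4M)]$ and an integer $L$, depending only on $M$, with the following property. Suppose that $W^{-1}\in\mathcal C_q$, that $\epsilon\leqslant1/2$ satisfies (6), and that $|\rho|\leqslant1-1/M$. If $\delta=\rho-r$ satisfies $|\delta|\leqslant\delta_0$, then*

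$$\mathrm{sign}(\delta)\,E_\rho T_r\geqslant q|\delta|/(60M^2).$$

*Proof.* We have $1-|r|\geqslant1/(2M)$, $\lambda_{\min}(\Sigma_r)\geqslant1/(2M^2)$ and $\mathrm{tr}(\Sigma_r)\leqslant2q$. Theorem 1 gives

$$\log E_re^{\theta T_r}\leqslant v\theta^2,\qquad v=4C_0M^2q/\epsilon. \tag{A7}$$

Define a law $Q$ by drawing $(J,Z_J)$ from $P_\rho$, and then the other entries of $Z$ from their conditional law under $P_r$. Since $(J,S_J)$ has the same law under $Q$ and $P_\rho$,

$$E_\rho T_r=(E_\rho F-E_QF)+E_QT_r. \tag{A8}$$

*The first term.* Fix $J$, identify $Z$ with its vectorization, and write $E_r(Z\mid Z_J)=\Pi Z$. Put $\dot\Sigma={\rm d}\Sigma_r/{\rm d}r$, $\Psi=\Pi\Sigma_r\Pi^{\rm T}$ and $N=\Pi\dot\Sigma\Pi^{\rm T}$. Under $Q$, given $J$, the vector $Z$ is centred normal with covariance

$$\Pi\Sigma_\rho\Pi^{\rm T}+\Sigma_r-\Psi=\Sigma_r+\delta N.$$

In the basis $(1,\pm1)^{\rm T}/2^{1/2}$, the matrix $\Lambda_r$ is $\mathrm{diag}(1+r,1-r)$ and its derivative is $\mathrm{diag}(1,-1)$. Thus $-\Sigma_r/(1-r)\preceq\dot\Sigma\preceq\Sigma_r/(1+r)$, and so

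$$-\Psi/(1-r)\preceq N\preceq\Psi/(1+r),\qquad0\preceq\Psi\preceq\Sigma_r. \tag{A9}$$

Fix a column $k$. Let $v_\pm=e_k\otimes(1,\pm1)^{\rm T}/2^{1/2}$, and let $\iota_k$ indicate that neither cell of column $k$ lies in $J$. The conditional variance $v_\pm^{\rm T}(\Sigma_r-\Psi)v_\pm$ is the minimum of $(v_\pm-u)^{\rm T}\Sigma_r(v_\pm-u)$ over vectors $u$ supported on $J$. It is therefore at least $\iota_k/(2M^2)$. As $v_\pm^{\rm T}\Sigma_rv_\pm=W_{kk}(1\pm r)\leqslant2$,

$$v_\pm^{\rm T}\Psi v_\pm\leqslant W_{kk}(1\pm r)\{1-\iota_k/(4M^2)\}. \tag{A10}$$

Let $H$ be the $k$th diagonal $2\times2$ block of $N$, divided by $W_{kk}$. By (A9), $\|H\|_{\rm s}\leqslant4M$. Under $Q$, the two cells of column $k$ have the correlation of the matrix $\Lambda_r+\delta H$. For small $|\delta|$ this equals $r+\delta\beta_k+O(\delta^2)$, where the remainder is bounded in terms of $M$ alone and

$$\beta_k=H_{12}-\frac r2(H_{11}+H_{22})=\frac{(1-r)v_+^{\rm T}Nv_+-(1+r)v_-^{\rm T}Nv_-}{2W_{kk}}\leqslant1-\frac{\iota_k}{4M^2}.$$

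The inequality follows from (A9) and (A10).

Now $E_\rho F=qg(\rho)$, $g'\geqslant2/\pi$ and $E\iota_k=(1-\epsilon)^2\geqslant1/4$. Also $g''$ is bounded by a constant depending on $M$ in a neighbourhood of $r$ of radius $1/(4M)$. A Taylor expansion gives

$$\mathrm{sign}(\delta)(E_\rho F-E_QF)\geqslant\frac{q|\delta|}{8\pi M^2}-Cq\delta^2\geqslant\frac{q|\delta|}{30M^2}, \tag{A11}$$

provided that $\delta_0$ is small enough. This choice of $\delta_0$ does not involve $\epsilon$ or $L$.

*The second term.* Let $J_1$ and $J_2$ be the sets of columns selected in the two rows; they are independent and identically distributed. Let $D_a$ be the matrix that selects the coordinates in $J_a$. Define the orthogonal projections

$$H_a=W^{1/2}D_a^{\rm T}(D_aWD_a^{\rm T})^{-1}D_aW^{1/2}\qquad(a=1,2),$$

with $H_a=0$ if $J_a$ is empty. A subscript $J$ will denote a principal submatrix.

The eigenvalues of $\Sigma_r^{-1}\Sigma_\rho$ are within $2M|\delta|\leqslant1/2$ of one, and hence so are those of $\Sigma_{r,J}^{-1}\Sigma_{\rho,J}$. By (A1) and $\Sigma_r\succeq(W\otimes I_2)/(2M)$,

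$$\begin{aligned}\mathrm{KL}(Q,P_r)&\leqslant\delta^2E\,\mathrm{tr}\{(\Sigma_{r,J}^{-1}\dot\Sigma_J)^2\}\leqslant4M^2\delta^2E\,\mathrm{tr}[\{(W\otimes I_2)_J^{-1}\dot\Sigma_J\}^2]\\&=8M^2\delta^2E\,\mathrm{tr}(H_1H_2)=8M^2\delta^2\,\mathrm{tr}\{(EH_1)^2\}.\end{aligned}$$

Since $W\succeq I_q/M$, we have $H_1\preceq MW^{1/2}D_1^{\rm T}D_1W^{1/2}$, and so $EH_1\preceq M\epsilon W$. Also $EH_1\preceq I_q$. Comparing ordered eigenvalues and using (6),

$$\mathrm{tr}\{(EH_1)^2\}\leqslant\sum_k\min(1,M\epsilon w_k)^2\leqslant4M^2\epsilon q/L.$$

Thus $\mathrm{KL}(Q,P_r)\leqslant32M^4\delta^2\epsilon q/L$. When this is combined with (A7) in (A3), the factor $\epsilon$ cancels:

$$|E_QT_r|\leqslant(512C_0M^6/L)^{1/2}q|\delta|.$$

Choose $L$ so that the right side is at most $q|\delta|/(60M^2)$. The lemma follows from (A8) and (A11). $\square$

To prove the theorem, fix $i<j$ and put $\rho=(U_0)_{ij}$. Condition 1 gives $|\rho|\leqslant1-1/M$. Every candidate $r$ in Step 4 is within $\delta_0$ of $\rho$, and every lattice point within $\delta_0/4$ of $\rho$ is a candidate. The pairs $(J^a,S^a)$ are independent with law $P_*$, defined as $P_\rho$ but with $V_0$ in place of $W$.

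As $\epsilon\geqslant2^{-L}$, (A7) gives $\|T_r\|_{P_r}\leqslant Cq^{1/2}$. We apply (A2) twice. For $(P_\rho,P_r)$ we have $D\leqslant8M^2q\delta^2$. For $(P_*,P_\rho)$, if $K\leqslant1/6$ then (1) places the eigenvalues in $[1/2,3/2]$ and gives $D\leqslant3K$. Hence

$$\|T_r\|_{P_*}\leqslant C(q^{1/2}+q|\delta|),\qquad|E_*T_r-E_\rho T_r|\leqslant CK^{1/2}(q^{1/2}+q|\delta|).$$

Let $K$ be below a sufficiently small constant, and put $b=C'(K/q)^{1/2}$ with $C'$ sufficiently large. Lemma A1 then gives $\mathrm{sign}(\delta)E_*T_r\geqslant q|\delta|/(120M^2)$ whenever $b\leqslant|\delta|\leqslant\delta_0$. For such $r$, the tail bound for sums of independent sub-Gaussian variables yields

$$\mathrm{pr}\Big\{\mathrm{sign}(\delta)\sum_aT_r(J^a,S^a)\leqslant0\Big\}\leqslant\exp\{-cn\min(q\delta^2,1)\}. \tag{A12}$$

Put $h=(nq)^{-1/2}$. The assumptions on $K$ and $n$ ensure that $\max(b,h)\leqslant\delta_0/8$. Let $\max(b,h)\leqslant x\leqslant\delta_0/8$, and suppose that the event in (A12) fails for all candidates with $|r-\rho|\geqslant x$. Then no $r\geqslant\rho+x$ is accepted in Step 4, while the lattice point in $(\rho-x-h,\rho-x]$ is accepted. Hence $|\tilde U_{ij}-\rho|\leqslant2x$. There are at most $1+1/h$ candidates, so

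$$\mathrm{pr}(|\tilde U_{ij}-\rho|>2x)\leqslant2\sum_{l\geqslant0}e^{-c(x/h+l)^2}+(1+1/h)e^{-cn}\leqslant Ce^{-cnqx^2}+Cq^{1/2}e^{-cn},$$

after decreasing $c$. For $x>\delta_0/8$, the bound at $\delta_0/8$ applies and is at most $Cq^{1/2}e^{-cn}$. For $t\geqslant\log2$, take $x=b+C''t^{1/2}h$ with $C''$ large. For smaller $t$ the theorem is trivial.

### Proofs of Theorem 3 and Corollary 1

The next lemma adapts the argument of Rothman et al. (2008). It controls the divergence (1), as Theorem 2 requires, without a lower bound on the eigenvalues of the precision matrix.

**Lemma A2.** *Assume Condition 1. Let $R$ be symmetric, with unit diagonal and entries in $[-1,1]$. Suppose that, for some $b,\eta\geqslant0$ and $\tau>0$,*

$$\mathrm{pr}\{|R_{ij}-(U_0)_{ij}|>b+\tau t^{1/2}\}\leqslant2e^{-t}+\eta\qquad(i\neq j,\ t>0).$$

*If $\lambda\geqslant b+\tau\ell_1^{1/2}$, then $A=\mathcal G(R,\lambda)$ satisfies*

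$$\|A-A_0\|_{\rm F}^2\leqslant M^2K(U_0,A^{-1}),\qquad EK(U_0,A^{-1})\leqslant M^2(10s_1\lambda^2+8p^2\eta).$$

*Proof.* Put $\Delta=A-A_0$ and $K=K(U_0,A^{-1})$. Then $K=\mathrm{tr}(A_0^{-1}\Delta A^{-1}\Delta)\geqslant M^{-2}\|\Delta\|_{\rm F}^2$, which is the first claim.

Let $\mathcal S$ be the off-diagonal support of $A_0$, and $\mathcal S^{\rm c}$ its complement among the off-diagonal positions. Since $A_0\in\mathcal C_p$, the first-order condition for (4) gives

$$\mathrm{tr}\{(R-A^{-1})\Delta\}\leqslant\lambda\sum_{\mathcal S}|\Delta_{ij}|-\lambda\sum_{\mathcal S^{\rm c}}|\Delta_{ij}|.$$

Write $\mathcal E^2=\sum_{i\neq j}\{|R_{ij}-(U_0)_{ij}|-\lambda\}_+^2$. As $R-U_0$ has zero diagonal, $K\leqslant(2\lambda s_1^{1/2}+\mathcal E)\|\Delta\|_{\rm F}$. With the first claim, this gives $K\leqslant M^2(8s_1\lambda^2+2\mathcal E^2)$.

Each summand of $\mathcal E^2$ has mean at most

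$$\int_0^4(2e^{-\ell_1-y/\tau^2}+\eta)\,{\rm d}y\leqslant2e^{-\ell_1}\tau^2+4\eta.$$

The second claim follows because $p^2e^{-\ell_1}=s_1/e$ and $\tau\leqslant\lambda$. $\square$

Part (i) of Theorem 3 follows from Proposition 1 and Lemma A2, with $b=\eta=0$ and $\tau^2=15\kappa_2/(nq)$.

For part (ii), the same argument applied to the transposes of the first $n_1$ replicates gives $EK(V_0,W)\leqslant320M^2\omega/n$. Thus

$$K(V_0,W)\leqslant K_*=1280M^2\omega/(\alpha n)$$

with probability at least $1-\alpha/4$. Proposition 1, with $\kappa_2=q$, gives

$$\mathrm{pr}(\|\hat U-U_0\|_{\max}>\delta_0/4)\leqslant p^2\exp(-n\delta_0^2/480).$$

For large $C_1$, this probability is at most $\alpha/4$ and $K_*$ is below the threshold in Theorem 2. The remainder $\eta=Cq^{1/2}e^{-cn}$ in that theorem is then also at most $1/(p^2nq)$.

Condition on first $n_1$ replicates for which both favourable events hold. Theorem 2 and Lemma A2, with $b=C(K_*/q)^{1/2}$ and $\tau=C(nq)^{-1/2}$, bound the conditional mean of $\|\tilde A-A_0\|_{\rm F}^2$ by $Cs_1\lambda^2$, provided that $C_2$ is large enough. Markov's inequality at level $\alpha/2$ proves (8). If $W=V_0$, the argument applies with $K_*=0$.

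For Corollary 1, any $A\in\mathcal C_p$ satisfies

$$\|\hat B\otimes A-B_0\otimes A_0\|_{\rm F}\leqslant Mp^{1/2}\|\hat B-B_0\|_{\rm F}+Mq^{1/2}\|A-A_0\|_{\rm F}.$$

Apply Theorem 3 to both terms. In the second case, use Markov's inequality for $\hat B$ and the bound $s_1\omega\leqslant M^2s_2\ell_2$.

### Proof of Theorem 4

We first treat independent normal vectors by Fano's method.

**Lemma A3.** *For every $N\geqslant1$ there is a finite set $\mathcal A_*\subset\mathcal A$ such that every possibly randomized estimator based on $N$ independent $N_p(0,A^{-1})$ vectors satisfies*

$$\max_{A\in\mathcal A_*}\mathrm{pr}\{\|\check A-A\|_{\rm F}^2\geqslant c\min(p,s_1,s_1\ell_1/N)\}\geqslant3/8.$$

*Proof.* Let $G$ be a bipartite graph on $\{1,\ldots,p\}$ with $\nu$ edges and degrees at most $d$. Marcus et al. (2015) proved that the edges of any graph can be given signs so that the largest eigenvalue of the signed adjacency matrix is at most the spectral radius of the universal cover. That radius is at most $2d^{1/2}$. As $G$ is bipartite, the signed matrix $E_G$ has a symmetric spectrum, so $\|E_G\|_{\rm s}\leqslant2d^{1/2}$.

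Let $\eta=\min\{1/5,(M-1)/(M+1)\}$ and $0<\delta\leqslant\eta/(2d^{1/2})$. Let $U_G$ be the correlation matrix of $(I_p+\delta E_G)^{-1}$, and put $A_G=U_G^{-1}$. The graph of $A_G$ is $G$, and its eigenvalues lie between $(1-\eta)/(1+\eta)$ and $(1+\eta)/(1-\eta)$. Thus $A_G\in\mathcal A$ if $2\nu\leqslant s_1$. Moreover, $\|U_G-I_p\|_{\rm F}\leqslant(3/2)\delta\|E_G\|_{\rm F}$, so (A1) gives

$$\mathrm{KL}\{N_p(0,U_G),N_p(0,I_p)\}\leqslant5\nu\delta^2. \tag{A13}$$

The entries of $A_G$ on edges have magnitude at least $5\delta/6$. If two such graphs share at most $\nu/2$ edges, then

$$\|A_G-A_{G'}\|_{\rm F}^2\geqslant\nu\delta^2. \tag{A14}$$

We next choose a family of graphs between two sets of $h=\lfloor p/2\rfloor$ vertices. Let $\nu_0=\max(1,\lfloor c_1s_1\rfloor)$, where $c_1\leqslant1/9$ is a small absolute constant.

If $\nu_0\leqslant h$, take all matchings with $\nu=\nu_0$ edges, so that $d=1$. There are $\binom h\nu^2\nu!$ of them. If $\nu_0>h$, put $d=\lfloor\nu_0/h\rfloor$ and $w=\lfloor h/d\rfloor$. Take all graphs on $dw$ fixed vertices from each side whose biadjacency matrix is a $d\times d$ array of $w\times w$ permutation matrices. There are $(w!)^{d^2}$ of them, each with $\nu=d^2w$ edges.

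In both cases $\nu_0/4\leqslant\nu\leqslant\nu_0$ and $\nu/d\geqslant\min(\nu,h/2)$, and the family has at least $\{h^2/(4e\nu)\}^\nu$ members. At most $2^\nu(2eh^2/\nu)^{\nu/2}$ members share more than $\nu/2$ edges with a given one. Their proportion is therefore at most

$$\pi_0=(128e^3\nu/h^2)^{\nu/2}.$$

Either $\nu\leqslant c_1s_1$ or $\nu=1$. Hence, for small $c_1$ and for $p$ above an absolute constant $p_0$, we have $\log(1/\pi_0)\geqslant\nu(4+\ell_1/4)$.

Take $\delta^2=\min\{\eta^2/(4d),\ell_1/(40N)\}$ and draw $G$ uniformly from the family. Let $\check G$ minimize $\|\check A-A_{G'}\|_{\rm F}$ over the family, and call it a success if $\check G$ shares more than $\nu/2$ edges with $G$. If the data were standard normal and independent of $G$, success would have probability at most $\pi_0$. By (A13) and the data-processing inequality, its actual probability is at most

$$\frac{\nu\ell_1/8+\log2}{\log(1/\pi_0)}\leqslant\frac12.$$

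On failure, (A14) gives $\|\check A-A_G\|_{\rm F}^2\geqslant\nu\delta^2/4\geqslant c\min(p,s_1,s_1\ell_1/N)$.

If $p\leqslant p_0$, compare $I_p$ with $A_G$ for a single edge and $\delta^2=\min\{\eta^2/4,1/(40N)\}$. The matrices are at distance at least $\delta$. By (A13) and Pinsker's inequality, the laws of the samples are within $1/4$ in total variation. The claim follows because $s_1\ell_1\leqslant p_0^2$. $\square$

For part (i) of the theorem, the columns of the matrices $X_aV_0^{-1/2}$ are $nq$ independent $N_p(0,U_0)$ vectors, and they determine the data. Apply Lemma A3 with $N=nq$.

For part (ii), divide the columns into $q_*=\lceil q/\lfloor\kappa\rfloor\rceil\leqslant4q/\kappa$ consecutive blocks of size at most $\lfloor\kappa\rfloor$. Let $V^{(t)}$ have entries $t^{|k-l|}$ within blocks and zero elsewhere. For $0<t<1$ this is a correlation matrix with tridiagonal inverse and spectral norm at most $\kappa$. Couple the latent samples by

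$$Z_a^{(t)}=U_0^{1/2}Y_a\{V^{(t)}\}^{1/2},$$

where the $Y_a$ have independent standard normal entries. Then $Z^{(t)}\to Z^{(1)}$ almost surely as $t\uparrow1$, and $Z^{(1)}$ consists of repetitions of $nq_*$ independent $N_p(0,U_0)$ vectors. Take $\mathcal A_*$ from Lemma A3 with $N=nq_*$.

Independently for each cell, draw the strictly increasing function

$$f_{jk}^{-1}(z)=z+\sum_{l=1}^n\vartheta_{jkl}\,\frac{e^z}{l+e^z},$$

where the $\vartheta_{jkl}$ are independent and uniform on $[0,1/n]$. For distinct $z_1,\ldots,z_n$, the matrix with entries $e^{z_a}/(l+e^{z_a})$ is a row-scaled Cauchy matrix and is nonsingular. Given these latent values, the $n$ observations in the cell are therefore uniform on a nondegenerate parallelepiped that varies continuously with them. By Scheffé's lemma, the conditional law of the data is continuous in total variation at every latent sample with no ties within a cell.

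Almost surely $Z^{(1)}$ has no such ties. By dominated convergence, the law of the data, averaged over $f$, converges in total variation to its value at $t=1$. Since $\mathcal A_*$ is finite, some $t<1$ makes the distance at most $1/8$ for all its members. Put $V_0=V^{(t)}$.

At $t=1$, any $\check A$ is a randomized estimator based on $nq_*$ normal vectors. By Lemma A3, for some $A_0\in\mathcal A_*$ its squared error is at least $c\,\psi(\kappa)$ with probability at least $3/8$. Under $V_0$ this probability, averaged over $f$, is at least $1/4$. The supremum over $f$ is no smaller, which proves part (ii).
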